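# Assortment Selection from Revenues Alone under a Single Transition Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much revenue can be guaranteed under the Markov chain choice model with single transition when the candidate assortments must be drawn up from the product revenues alone. The customary candidates are the revenue-ordered assortments. We show that, over revenues in a range $[1,\rho]$, they give the best possible guarantee if and only if $\rho\le 2$.

We first find the exact worst-case ratio of revenue-ordered assortments for every list of revenues. Over all lists it is $(1+o(1))\ln\ln\rho/\ln\rho$. Thus the known bound $1/(1+\ln\rho)$, which was stated to be tight for this model, is not tight. With $k$ transitions, the numerator becomes the $(k+1)$-fold iterated logarithm of $\rho$. We then study the best guarantee of any family of candidates. It equals $\rho/(2\rho-1)$ for $\rho\le12$, and it is $1/4+\Theta((\ln\rho)^{-2/3})$ for large $\rho$. Finally, $\Theta(\ln\ln\rho)$ candidates are necessary and sufficient for any fixed guarantee below $1/4$.

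## 1. Introduction

A retailer usually knows what each product earns long before it knows how customers substitute among products. This is one reason for the popularity of revenue-ordered assortments, which offer every product whose revenue reaches a threshold. These assortments can be listed without estimating anything, and the retailer can then test them or randomize among them.

Nip, Wang and Wang (2017) introduced the Markov chain choice model with single transition (MCST). A customer who finds her first product unavailable is shown recommendations chosen by the seller, and then either buys or leaves. The two decisions in this model have different time scales: the assortment must be stocked in advance, whereas recommendations can be adjusted as data come in. Those authors prove that the best revenue-ordered assortment earns at least $1/(1+\ln\rho)$ of the optimum, where $\rho$ is the ratio of the highest to the lowest revenue, and they state that this order is tight. The same bound holds for customers who substitute arbitrarily often, which suggests that a single transition is of no help.

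In this paper, we ask whether revenue-ordered assortments are the right candidates for such customers, and what the right candidates would achieve. Our contributions are as follows:

1. We give a recursion for the exact worst-case ratio of revenue-ordered assortments for any list of revenues (Theorem 2).
2. We show that this ratio is asymptotic to $\ln\ln\rho/\ln\rho$ in the worst case, which disproves the tightness statement. Each further transition applies one more logarithm to the numerator (Theorem 3). We also obtain the sharp constant for the Markov chain choice model with a given leaving probability (Theorem 4).
3. We show that revenue-ordered assortments are the best candidates exactly when $\rho\le2$. For $\rho\le12$, we give an optimal policy that withholds a single interval of revenues (Theorem 5).
4. We show that the best guarantee decreases to $1/4$ and find the order of convergence (Theorem 6). We also find the order of the number of candidates needed (Theorem 7). Both results come from a connection with error-correcting codes.

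Section 2 discusses earlier work, and Section 3 formalizes the question. Section 4 treats revenue-ordered assortments, and Section 5 treats general candidates. Section 6 concludes. All proofs are in the Appendix.

## 2. Related Work

Revenue-ordered assortments are optimal under the multinomial logit model (Talluri and van Ryzin 2004). For regular choice models with distinct revenues $p_1<\dots<p_d$, Berbeglia and Joret (2020) prove the guarantee
$$
\Big(1+\sum_{l=2}^d\Big(1-\frac{p_{l-1}}{p_l}\Big)\Big)^{-1}\ \ge\ \max\Big\{\frac1d,\ \frac1{1+\ln\rho}\Big\}.\tag{1}
$$
Aouad et al. (2018) independently obtain a bound of order $1/\ln\rho$ for ranking-based models, and Berbeglia, Flores and Gallego (2021) extend bounds of this type to personalized benchmarks. The same expressions occur in competitive analysis of booking and pricing (Ball and Queyranne 2009, Eren and Maglaras 2010), from which we take the idea of a random threshold.

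The closest work to ours is Nip, Wang and Wang (2017), who establish (1) for the MCST model even though it is not regular. Our hard instances are assembled from pairs of products, as theirs are. All our references to their statements are to the arXiv version.

Limited substitution is also studied through short preference lists. Aouad et al. (2018) show that sampling products independently gives a guarantee depending only on the list length. For lists of two products a fair coin gives $1/4$, so this constant is not itself new. Feldman, Paul and Topaloglu (2019) obtain better ratios by linear programming when the choice parameters are known. When they are uncertain, Wang, Peura and Wiesemann (2024) show that randomization can help. Ahmadnejadsaein, Bennouna and El Housni (2026) consider, among other cases, a single assortment chosen from the revenues with no observations, and find that a revenue-ordered one minimizes worst-case regret in their setting. We are not aware of earlier work on the best revenue-only guarantee under limited substitution.

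Section 5 draws on coding theory. Polyanskii and Zhang (2021) show that the largest code correcting a fraction $1/4+\varepsilon$ of asymmetric errors has size $\Theta(\varepsilon^{-3/2})$. Ai et al. (2023) use a similar construction for directed cuts in acyclic digraphs. The proof of Theorem 6 adapts this construction, and the counting argument of Polyanskii and Zhang, to our problem, in which nearby revenues need not be separated. Theorem 7 uses the greedy code of Gilbert (1952).

## 3. Model

There are products $\mathcal N=\{1,\dots,n\}$ with positive revenues $r_j$, scaled to lie in $[1,\rho]$. We write $L=\ln\rho$. A customer arrives at product $j$ with probability $\lambda_j$ and buys it if it is in the assortment $S$. Otherwise, the seller recommends a set $R_j\subseteq S$, and she buys $i\in R_j$ with probability $v_{ji}/(v_{j0}+\sum_{l\in R_j}v_{jl})$. The weights satisfy $v_{ji}\ge0$ and $\sum_{i=0}^nv_{ji}=1$, and $0/0=0$. With optimal recommendations, the expected revenue is
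$$
\mathbf R(S)=\sum_{j\in S}\lambda_jr_j+\sum_{j\notin S}\lambda_jf_j(S),\qquad
f_j(S)=\max_{R\subseteq S}\frac{\sum_{i\in R}r_iv_{ji}}{v_{j0}+\sum_{i\in R}v_{ji}}.
$$
Let $\mathrm{OPT}=\max_S\mathbf R(S)$.

We now describe a seller who selects assortments from revenues alone and optimizes the recommendations afterwards. Let $P\subset[1,\rho]$ be a finite list of values. An instance is *over $P$* if all its revenues belong to $P$. A *rule* is a set $B\subseteq P$, and it offers $S(B)=\{j:r_j\in B\}$. The revenue-ordered assortments are given by the *threshold rules* $\{p\in P:p\ge\tau\}$. The seller may use rules in two ways.

- A *lottery* is a random rule. It guarantees $\gamma$ if $\mathbb E\,\mathbf R(S(B))\ge\gamma\,\mathrm{OPT}$ for every instance over $P$.
- A *shortlist* is a family $\mathcal F$ of rules. It guarantees $\gamma$ if $\max_{B\in\mathcal F}\mathbf R(S(B))\ge\gamma\,\mathrm{OPT}$ for every instance over $P$.

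For $a\le b$, define
$$
\pi_B(a,b)=\frac ab\,\mathbf 1[a\in B]+\mathbf 1[a\notin B,\ b\in B].
$$
This is the fraction of $b$ collected from a customer who arrives at revenue $a$ and is willing to move to revenue $b$. The first theorem says that only such customers matter.

**Theorem 1.** *(a) A lottery guarantees $\gamma$ if and only if $\mathbb E\,\pi_B(a,b)\ge\gamma$ for all $a\le b$ in $P$.*

*(b) A shortlist guarantees $\gamma$ if and only if some lottery supported on it does.*

**Remark.** The proof shows that such a lottery earns at least $\gamma\sum_j\lambda_j\max\{r_j,f_j(\mathcal N)\}$. Its guarantee therefore holds even against a seller who knows all parameters and uses a different assortment for each arrival product. The proof also shows that a lottery gains nothing by distinguishing products of equal revenue. $\square$

Let $\alpha(P)$ be the best guarantee of any lottery, or equivalently of any shortlist. Let $\beta(P)\le\alpha(P)$ be the best guarantee of the shortlist of threshold rules, that is, the worst-case ratio of the best revenue-ordered assortment. We write $\alpha(\rho)$ and $\beta(\rho)$ for the infima over finite $P\subset[1,\rho]$.

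## 4. Revenue-Ordered Assortments

In this section, we first compute $\beta(P)$. We then study how the worst case depends on $\rho$ and on the number of transitions.

### 4.1 The Exact Ratio

For $P=\{p_1<\dots<p_d\}$, define
$$
G_1=1,\qquad G_l=1+\max_{k<l}\ G_k\Big(1-\frac{p_k}{p_l}\Big),\quad l=2,\dots,d.\tag{2}
$$

**Theorem 2.** *For every list $P$, we have $\beta(P)=1/G_d$. The ratio is attained by an instance in which each product transits to at most one other product.*

When all ratios $p_{l+1}/p_l$ tend to infinity, $G_d$ tends to $d$. Hence the bound $1/d$ in (1) is sharp, including its constant.

**Example 1.** For $P=\{1,2,4,8\}$, the recursion gives $G=(1,\,3/2,\,7/4,\,17/8)$, so $\beta(P)=8/17\approx0.471$. The left side of (1) is $0.4$, and $1/(1+\ln\rho)\approx0.325$. $\square$

### 4.2 The Effect of the Number of Transitions

Consider the *$k$-transition model*. Recommended sets may now contain unavailable products. A customer keeps moving, with the probabilities above, until she reaches an offered product, chooses to leave, or has made $k$ transitions. For $k=1$, recommending an unavailable product only enlarges a denominator, so we recover the MCST problem.

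Let $\beta_k(\rho)$ be the worst-case ratio of the best revenue-ordered assortment in this model. Let $\varphi_k$ be the $k$-fold iterate of $x\mapsto1+\ln x$.

**Theorem 3.** *For every $A\ge1$, we have $\beta_k(\rho)\ge\varphi_k(A)/(A+L)$. If $L>\max\{1,k\ln L\}$, then $\beta_k(\rho)\le\varphi_k(L)/(L-k\ln L)$. Consequently, for fixed $k$ and $\rho\to\infty$,*
$$
\beta_k(\rho)=(1+o(1))\,\frac{\overbrace{\ln\ln\cdots\ln}^{k+1}\rho}{\ln\rho},
\qquad\text{and in particular}\qquad
\beta(\rho)=(1+o(1))\,\frac{\ln\ln\rho}{\ln\rho}.
$$
*The same bounds hold when the seller cannot control the transitions, and for ranking-based models whose lists contain at most $k+1$ products.*

Theorem 6 of Nip, Wang and Wang (2017) asserts that there are MCST instances with ratio $O(1/(1+\ln\rho))$. By Theorem 3, this cannot hold as $\rho\to\infty$. Their example has $d$ revenue classes separated by factors $1/\epsilon$. Its ratio is about $2/d+\epsilon$, while $\ln\rho=(d-1)\ln(1/\epsilon)$. The ratio is $O(1/d)$ only if $\epsilon=O(1/d)$, and then $\ln\rho$ is at least of order $d\ln d$. With $\epsilon=1/d$, their example attains the true order $\ln\ln\rho/\ln\rho$.

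The order $1/\ln\rho$ returns when the number of transitions is unbounded, as in the Markov chain choice model of Blanchet, Gallego and Goyal (2016). Even there, impatience improves the constant.

**Theorem 4.** *Fix $\kappa\in(0,1)$, and let $\xi>1$ solve $\xi=1+\ln(\xi/\kappa)$. Under the Markov chain choice model with $v_{j0}\ge1-\kappa$ for all $j$, the best revenue-ordered assortment earns at least $\xi/(\xi+L)$ of the optimum. The worst-case ratio is $(\xi+o(1))/L$ as $\rho\to\infty$.*

For instance, $\kappa=1/2$ gives $\xi\approx2.68$. As $\kappa\to1$, the guarantee tends to $1/(1+\ln\rho)$.

## 5. General Rules

In this section, we allow arbitrary rules. We begin with moderate revenue ranges, then turn to wide ranges, and finally ask how long a shortlist must be.

### 5.1 Moderate Revenue Ranges

The following lottery sometimes keeps the cheapest products and withholds some in the middle. To describe it, put
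$$
c=1/\rho,\qquad s(a)=1/a-c,\qquad s^*=2c(1-c),\qquad m_\rho=\ln(\rho/2)-1+2/\rho.
$$
For $\rho\ge2$, we have $m_\rho=\int_{s^*}^{1-c}(x-s^*)x^{-2}\,dx$. This quantity increases with $\rho$, and $m_{12}<0.96$.

> **Algorithm 1. Interval Lottery for $\rho\le12$**
>
> 1. With probability $(\rho-1)/(2\rho-1)$, draw $\tau\in(1,\rho]$ with density proportional to $\tau^{-2}$, offer the revenues $a\ge\tau$, and stop.
> 2. If $\rho>2$, then with probability $m_\rho$ do the following and stop. Draw $X\in[s^*,1-c]$ with density proportional to $(x-s^*)x^{-2}$, and draw $Y$ uniformly from $(0,X)$. Withhold exactly the revenues $a$ with $Y<s(a)\le X$.
> 3. Offer every product.

**Theorem 5.** *(a) If $\rho\le12$, then Algorithm 1 guarantees $\rho/(2\rho-1)$. Moreover, $\alpha(P)=\rho/(2\rho-1)$ for every list $P\subset[1,\rho]$ that contains $1$ and $\rho$.*

*(b) We have $\beta(\rho)=\alpha(\rho)$ if and only if $\rho\le2$.*

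Thus, for $\rho\le12$, the seller can secure more than half of the optimum, and the intermediate revenues have no effect on the best guarantee. In Example 1, the guarantee rises from $8/17$ to $8/15$.

### 5.2 Wide Revenue Ranges

The formula in Theorem 5(a) eventually fails, but $\alpha(\rho)$ stays bounded away from zero.

**Theorem 6.** *For all $\rho\ge e$,*
$$
\frac14+\frac1{160\,(\ln\rho)^{2/3}}\ \le\ \alpha(\rho)\ \le\ \frac14+\frac7{(\ln\rho)^{2/3}}.
$$

Together with Theorem 3, this shows that restricting attention to revenue-ordered assortments lowers the guarantee by a factor asymptotic to $\ln\rho/(4\ln\ln\rho)$.

### 5.3 The Length of a Shortlist

A seller who tests each candidate wants few of them. Let $m(\rho,\gamma)$ be the least $m$ such that every finite $P\subset[1,\rho]$ has a shortlist of at most $m$ rules that guarantees $\gamma$. Let $\mathsf h$ be the binary entropy function.

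**Theorem 7.** *For fixed $\gamma\in(0,1/4)$ and $\rho\to\infty$,*
$$
(1-o(1))\log_2\ln\rho\ \le\ m(\rho,\gamma)\ \le\ \frac{1+o(1)}{1-\mathsf h(2\gamma)}\,\log_2\ln\rho.
$$

The construction assigns a binary codeword to each band $[2^l,2^{l+1})$ of revenues. The $t$-th rule offers the bands whose $t$-th bit is one. For example, the six words of length four with two ones give four rules that guarantee $1/4$ whenever $\rho<64$, for any number of products.

## 6. Conclusion

In this paper, we studied what revenues alone can guarantee when customers make one transition. We found the exact performance of revenue-ordered assortments, which is better than previously stated. We also showed that other candidates do strictly better once $\rho>2$.

Some questions remain open. We do not know the largest $\rho$ for which $\alpha(\rho)=\rho/(2\rho-1)$, and the constants in Theorems 6 and 7 do not match. It would also be interesting to find the optimal lotteries for two or more transitions.

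## Appendix

**Proof of Theorem 1.** Suppose that $\mathbb E\,\pi_B(a,b)\ge\gamma$ for all $a\le b$. We show that a customer arriving at $j$ pays at least $\gamma t$ in expectation, where $t=\max\{r_j,f_j(\mathcal N)\}$. This suffices, since no assortment earns more than $t$ from her in expectation.

If $t=r_j$, she pays at least $t\,\pi_B(r_j,r_j)$, and we are done. Otherwise, let $R^*$ attain $f_j(\mathcal N)=t$, with products of zero weight removed. Then
$$
\sum_{i\in R^*}v_{ji}(r_i-t)=v_{j0}t.
$$
Every $i\in R^*$ has $r_i\ge t>r_j$, because deleting a product with $r_i<t$ would give a set of value above $t$. Put $D=v_{j0}+\sum_{i\in R^*}v_{ji}$ and $\theta_i=r_iv_{ji}/(tD)$, so that $\sum_{i\in R^*}\theta_i=1$. Recommending $R^*\cap S$ shows that $f_j(S)\ge t\sum_{i\in R^*\cap S}\theta_i$. Her expected payment under $S(B)$ is therefore at least
$$
t\sum_{i\in R^*}\theta_i\Big(\frac{r_j}{t}\mathbf 1[r_j\in B]+\mathbf 1[r_j\notin B,\ r_i\in B]\Big)\ \ge\ t\sum_{i\in R^*}\theta_i\,\pi_B(r_j,r_i).
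$$
Averaging over $B$ proves the claim.

For the converse, take nonnegative weights $w(a,b)$ on pairs $a\le b$, not all zero. We build an instance as follows.

- For $a<b$, create an *entry* product of revenue $a$ and arrival mass $w(a,b)/b$. It has weight one on its own *target* product, which has revenue $b$ and no arrivals.
- For $a=b$, create one product of revenue $a$ and arrival mass $w(a,a)/a$.

Products other than entries have weight one on leaving, and the arrival masses are normalized to sum to one. It is optimal to offer everything except the entries, and
$$
\frac{\mathbf R(S(B))}{\mathrm{OPT}}=\frac{\sum w(a,b)\,\pi_B(a,b)}{\sum w(a,b)}\qquad\text{for every rule }B.\tag{3}
$$
Weights concentrated on one pair complete the proof of (a). If $\mathcal F$ guarantees $\gamma$, then for every $w$ some $B\in\mathcal F$ makes (3) at least $\gamma$. The minimax theorem gives a lottery on $\mathcal F$ that satisfies the condition in (a). The other direction of (b) is immediate.

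Finally, consider any random subset of a fixed set of products. Choose one representative of each revenue value, and let $B$ contain the values whose representative is offered. The one-pair instances can be placed on the representatives. Hence the guarantee of the random subset is at most that of $B$, as claimed in the remark. $\square$

**Proof of Theorem 2.** By (2), $1=G_1\le\dots\le G_d$. Draw a threshold $\tau\in P$ with $\Pr(\tau\le p_l)=G_l/G_d$. For $k\le l$,
$$
G_d\,\mathbb E\,\pi_B(p_k,p_l)=G_k\frac{p_k}{p_l}+G_l-G_k\ \ge\ 1.\tag{4}
$$
Theorem 1 gives $\beta(P)\ge1/G_d$.

For the reverse inequality, start at $p_d$ and follow the maximizers in (2). This gives values $p_1=a_1<\dots<a_m=p_d$. Set $w_m=1$ and $w_{l-1}=w_l(1-a_{l-1}/a_l)$. Unrolling (2) shows that $\sum_lw_l=G_d$.

In (3), put weight $w_1$ on $(a_1,a_1)$ and weight $w_l$ on $(a_{l-1},a_l)$ for $l\ge2$. Consider a threshold rule whose smallest member among $a_1,\dots,a_m$ is $a_l$. The numerator of (3) equals
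$$
w_l+\sum_{i>l}w_i\frac{a_{i-1}}{a_i}=w_l+\sum_{i>l}(w_i-w_{i-1})=1.
$$
So the ratio is $1/G_d$.

Nip, Wang and Wang allow every prefix of the sorted product list, which may split products of equal revenue. The instance remains tight under this convention if entries are listed first among ties. The additional prefixes only add an entry whose target is already offered, and this lowers the revenue. $\square$

**Proof of Theorems 3 and 4.** We treat both theorems together, with $\kappa=1$ in Theorem 3. Let $\psi(y)=1+\ln(y/\kappa)$. Since $z\ge1+\ln z$ for $z>0$,
$$
\frac y\kappa e^{-h}+h\ \ge\ \psi(y)\qquad\text{for all }y>0\text{ and all real }h.\tag{5}
$$

*Lower bounds.* In each model there is a random path of products $X_0,X_1,\dots$, whose law does not depend on $S$, with the following property. If $\nu$ is the first index with $X_\nu\in S$, then $S$ earns at least $\mathbb E[\kappa^\nu r_{X_\nu}]$, with equality for an optimal assortment. Paths that miss $S$ contribute zero.

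For the $k$-transition model, fix the recommendations of an optimal solution, extend them arbitrarily to its offered products, and let the customer move as if nothing were available. Without control, use the given transitions. For a ranking-based model, use the preference list. In these cases the path contains at most $k+1$ products. For Theorem 4, use the substochastic matrix $(v_{ji}/\kappa)$, and let the customer survive each transition independently with probability $\kappa$.

Give thresholds the measure with mass $A$ at $1$ and density $1/\tau$ on $(1,\rho]$. Its total mass is $A+L$. Fix a path, and let $b_0<\dots<b_m$ be its successive record revenues, at positions $0=n_0<\dots<n_m$. No assortment earns more than $\max_l\kappa^{n_l}b_l$ on this path.

Let $I_l$ be the revenue from the path, integrated over the thresholds $\tau\le b_l$. With $h=\ln(b_l/b_{l-1})$, we have
$$
I_0\ge Ab_0,\qquad I_l=I_{l-1}+\kappa^{n_l}b_lh.
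$$
Put $J_l=I_l/(\kappa^{n_l}b_l)$. Since $n_l\ge n_{l-1}+1$, inequality (5) gives
$$
J_0\ge A,\qquad J_l\ge\frac{J_{l-1}}{\kappa}e^{-h}+h\ge\psi(J_{l-1}).
$$
In Theorem 3, $\psi$ is increasing, $1\le\psi(y)\le y$ for $y\ge1$, and $m\le k$. So every $J_l\ge\varphi_k(A)$. In Theorem 4, the choice $A=\xi$ gives $J_l\ge\xi$ for every $l$.

The full integral $I_m$ is at least every $I_l$. Averaging over paths and dividing by $A+L$ proves both lower bounds.

*Upper bounds.* Fix $k$, and assume $L>1$. In Theorem 4, assume also $L\ge\xi$. Define
$$
x_0=L,\qquad x_l=\psi(x_{l-1}),\qquad h_l=x_l-1,\qquad H_l=h_1+\dots+h_l,
$$
with $H_0=0$. The sequence $x_l$ is nonincreasing and exceeds one, so $0<h_l\le\ln(L/\kappa)$. Put $\omega_l=\kappa^{l-k}e^{H_l-H_k}$. Then $\omega_l=\omega_{l-1}x_{l-1}$ and $\omega_l\le\omega_k=1$. Summing the identities $\omega_lx_l=\omega_{l-1}x_{l-1}+\omega_lh_l$ yields
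$$
x_k=L\omega_0+\sum_{l=1}^kh_l\omega_l.\tag{6}
$$

Suppose that $H_k<L$, and let $\eta>0$. For each multiple $u$ of $\eta$ in $[0,L-H_k]$, create a separate path of products $(u,0),\dots,(u,k)$ with revenues $e^{u+H_l}$. Each product transits to the next with probability $\kappa$, and the remaining probability goes to leaving. Customers arrive only at the products $(u,0)$, with unnormalized mass $\eta\kappa^{-k}e^{-u-H_k}$.

If $(u,l)$ is the first offered product on its path, that path earns $\eta\omega_l$. Control of the recommendations cannot increase this amount in Theorem 3, since each product has only one successor. Offering the last product of every path earns at least $L-H_k$.

There are at most $L/\eta+1$ paths. Under a threshold $e^t$, product $(u,l)$ with $l\ge1$ is the first offered only if $u+H_{l-1}<t\le u+H_l$. This holds for at most $h_l/\eta+1$ paths. By (6), every threshold earns at most $x_k+(k+1)\eta$. We let $\eta\to0$ through values for which all revenues are distinct, so ties play no role. The worst-case ratio is therefore at most $x_k/(L-H_k)$.

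For $\kappa=1$, this gives the upper bound in Theorem 3. The asymptotic formula follows by taking $A=L/\ln L$, because both $\varphi_k(A)$ and $\varphi_k(L)$ are asymptotic to the $k$-fold iterated logarithm of $L$.

For $\kappa<1$, we have $0<\psi'\le1/\xi$ on $[\xi,\infty)$, so $0\le x_k-\xi\le L\xi^{-k}$. Taking $k=\lceil(\ln L)^2\rceil$ gives $x_k\to\xi$ and $H_k=o(L)$. This completes Theorem 4. $\square$

**Proof of Theorem 5.** *(a)* Suppose that a lottery guarantees $\gamma$ on a list containing $1$ and $\rho$, and let $x=\Pr(1\in B)$. The pairs $(1,1)$ and $(1,\rho)$ give $\gamma\le x$ and $\gamma\le1-x(1-c)$. Hence $\gamma\le1/(2-c)=\rho/(2\rho-1)$.

For Algorithm 1, put $\Phi(a,b)=(2-c)\,\mathbb E\,\pi_B(a,b)$. We must show that $\Phi(a,b)\ge1$ for $1\le a\le b\le\rho$. After this scaling, Step 1 has density $\tau^{-2}$, and Steps 2 and 3 together have mass one. Step 1 contributes
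$$
\frac ab\Big(1-\frac1a\Big)+\frac1a-\frac1b=\frac{a-2}b+\frac1a.
$$
If $\rho\le2$, Step 3 contributes $a/b$. Since $b\le2a$, we get $\Phi(a,b)=2(a-1)/b+1/a\ge1$.

Now let $2<\rho\le12$, and define
$$
W(s)=\frac{(1-c-s)(s-c)}{s^2}=\frac1s-1-\frac{c(1-c)}{s^2}.
$$
We have $W'(s)=-(s-s^*)/s^3$ and $W(1-c)=0$. In particular, $W$ attains its maximum over $s>0$ at $s^*$.

Fix $a$, and write $s=s(a)$ and $\overline W=W(\max\{s,s^*\})$. Conditional on passing Step 1, the probability that both $a$ and $b$ are withheld is
$$
\int_{\max\{s,s^*\}}^{1-c}\frac{s(b)}x\cdot\frac{x-s^*}{x^2}\,dx=s(b)\,\overline W.
$$
Taking $b=a$ shows that $a$ is withheld with conditional probability $q=s\overline W$. Therefore
$$
\Phi(a,b)=\frac{a-2}b+\frac1a+\frac ab(1-q)+q-\Big(\frac1b-c\Big)\overline W.
$$
This is affine in $1/b$, so it is enough to check the two endpoints.

- At $b=a$, we need $q\le1-1/a=1-c-s$. For $s\ge s^*$, this follows from $q=(1-c-s)(1-c/s)$. For $s<s^*$, it follows from $q\le s^*W(s^*)\le1-c-s^*$.
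- At $b=\rho$, we need $q(1-ac)\ge(1-1/a)(1-2ac)$. Since $1-ac=as$ and $1-2ac=a(s-c)$, this reads $s^2\overline W\ge(1-c-s)(s-c)$. For $s>0$, it holds because $\overline W\ge W(s)$. For $s=0$, the right side is negative.

*(b)* For $\rho\le2$, Algorithm 1 uses only threshold rules, so $\beta(\rho)=\alpha(\rho)$.

Let $\rho>2$, and put $g=1/\beta(\rho)$, which is finite by Theorem 3. Applying Theorem 2 to $\{1,\sqrt{\rho/2},\rho\}$ gives
$$
g\ge2-c+3\delta,\qquad\text{where }\delta=\tfrac13\big(1-\sqrt{2/\rho}\big)^2\in(0,1/3).
$$
Let $\sigma=\sqrt{1+\delta}$. Partition $[1,\rho]$ into $M$ intervals, each with endpoint ratio at most $\sigma$. Put
$$
\varepsilon=\frac{(\sigma-1)(1-1/\sigma)}M\le\delta,\qquad\Gamma=g-\varepsilon\ge2-c+2\delta.
$$
These numbers depend only on $\rho$. We show that $\alpha(P)\ge1/\Gamma$ for every $P$, which gives $\alpha(\rho)>\beta(\rho)$.

Write $G(p_l)=G_l$. If $G_d\le\Gamma$, Theorem 2 suffices. Otherwise $\Gamma<G_d\le\Gamma+\varepsilon$. Give the thresholds the cumulative mass $\widetilde G=\min\{G,\Gamma\}$. The total mass is $\Gamma$, and the rule $B=P$ has mass one. The integral of $\pi_B(a,b)$ is
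$$
V(a,b)=\widetilde G(b)-\widetilde G(a)(1-a/b).
$$
By (4), $V(a,b)\ge1-\varepsilon$ always, and $V(a,b)\ge1$ if $G(b)\le\Gamma$.

Call $a$ *low* if $G(a)\le1+\delta$. For each of the $M$ intervals, move mass $(\sigma-1)/M$ from the rule $P$ to the rule that withholds exactly the non-low values in that interval. The total mass moved is $\sigma-1<1$. We check that every pair now has integral at least one.

- Suppose that $a$ is low. The integral is unchanged, so only the case $G(b)>\Gamma$ needs attention. There, $V(a,b)\ge\Gamma-(1+\delta)(1-c)\ge1$.
- Suppose that $a$ is not low and $b\le\sigma a$. Then $V(a,b)\ge\widetilde G(a)\,a/b\ge\sigma$, and the move loses at most $\sigma-1$.
- Suppose that $a$ is not low and $b>\sigma a$. Then $a$ and $b$ lie in different intervals. The new rule that withholds $a$ raises $\pi_B(a,b)$ from $a/b$ to $1$, and the other new rules leave it unchanged. The gain is at least $\varepsilon$.

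Dividing the masses by $\Gamma$ and applying Theorem 1 completes the proof. $\square$

**Proof of Theorem 6.** *Lower bound.* Let $T=\lceil(3L/16)^{1/3}\rceil$ and $K=4T^2$. Divide $[1,\rho]$ into $2K(2T+1)\ge3L$ bands of equal logarithmic length. This length is at most $1/3$. Group consecutive bands into blocks of $2K$, indexed by $t=-T,\dots,T$ in increasing order of revenue. Independently in each block $t$, offer a uniformly random set of $K+t$ bands.

Note that $|t|\le t^2\le K/4$. For $a\le b$, there are three cases.

- If $a$ and $b$ share a band, then
$$\mathbb E\,\pi_B(a,b)\ge e^{-1/3}\,\frac{K-T}{2K}\ge\frac38e^{-1/3}>\frac{17}{64}\ge\frac14+\frac1{16K}.$$
- If they lie in different bands of block $t$, then
$$\Pr(a\notin B,\ b\in B)=\frac{(K-t)(K+t)}{2K(2K-1)}=\frac14+\frac{K/2-t^2}{4K^2-2K}\ge\frac14+\frac1{16K}.$$
- If $a$ lies in block $t$ and $b$ in a later block, then
$$\Pr(a\notin B,\ b\in B)\ge\frac{(K-t)(K+t+1)}{4K^2}=\frac14+\frac{K-t-t^2}{4K^2}\ge\frac14+\frac1{16K}.$$

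Since $L\ge1$, we have $T\le1.58L^{1/3}$. Hence $16K=64T^2\le160L^{2/3}$, and Theorem 1 gives the lower bound.

*Upper bound.* Let $P=\{1,e,\dots,e^{d-1}\}$ with $d=\lfloor L\rfloor+1$. Suppose that a lottery guarantees $1/4+\varepsilon$, where $0<\varepsilon\le3/4$. Put $y_l=\mathbf 1[e^l\in B]$ and $\mu_l=\mathbb Ey_l-1/2$. For $l<m$, Theorem 1 gives $\Pr(y_l=0,y_m=1)\ge1/4+\varepsilon-e^{l-m}$. Hence
$$
\Pr(y_l\ne y_m)=2\Pr(y_l=0,y_m=1)-(\mu_m-\mu_l)\ \ge\ \frac12+2\varepsilon-2e^{l-m}-|\mu_m-\mu_l|.\tag{7}
$$

Group the indices by the sign of $\mu_l$, counting zero as positive, and by $t=\lfloor|\mu_l|/\varepsilon\rfloor$. Consider a group of $K\ge1$ indices, and let $Z$ be the sum of its $y_l$. Within the group, the $\mu_l$ differ by at most $\varepsilon$, and $|\mathbb EZ-K/2|\ge Kt\varepsilon$. The number of pairs in the group with $y_l\ne y_m$ is
$$
Z(K-Z)=K^2/4-(Z-K/2)^2.
$$
The sum of $e^{l-m}$ over its pairs $l<m$ is at most $K/(e-1)$. Summing (7) and using Jensen's inequality, we obtain
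$$
\binom K2\Big(\frac12+\varepsilon\Big)-\frac{2K}{e-1}\ \le\ \frac{K^2}4-K^2t^2\varepsilon^2.
$$
It follows that
$$
K\Big(\frac\varepsilon2+t^2\varepsilon^2\Big)\le\frac14+\frac\varepsilon2+\frac2{e-1}<2.
$$
There are at most two groups for each $t$, so
$$
L<d\le2\sum_{t\ge0}\frac4{\varepsilon+2t^2\varepsilon^2}\le\frac8\varepsilon+\int_0^\infty\frac{8\,dt}{\varepsilon+2t^2\varepsilon^2}=\frac8\varepsilon+\frac{2\sqrt2\,\pi}{\varepsilon^{3/2}}\le\frac{17}{\varepsilon^{3/2}}.
$$
Therefore $\varepsilon\le(17/L)^{2/3}\le7L^{-2/3}$. $\square$

**Proof of Theorem 7.** For the lower bound, let $P$ consist of the powers of $2/\gamma$ in $[1,\rho]$. If two values $a<b$ belong to exactly the same rules of a shortlist, then $\pi_B(a,b)\le a/b\le\gamma/2$ for each of its rules. By Theorem 1, that shortlist does not guarantee $\gamma$. A shortlist of $m$ rules that guarantees $\gamma$ must therefore satisfy $2^m\ge|P|\ge L/\ln(2/\gamma)$.

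For the upper bound, let $m$ be even. Greedily select binary words of length $m$ with $m/2$ ones and pairwise Hamming distance at least $2\gamma m$. There are at least $2^m/(m+1)$ words to choose from, and each selection excludes at most $\sum_{i\le2\gamma m}\binom mi\le2^{\mathsf h(2\gamma)m}$ of them. We thus obtain at least $2^{(1-\mathsf h(2\gamma))m}/(m+1)$ words. This exceeds $\lfloor\log_2\rho\rfloor+1$ for some even
$$
m=\frac{1+o(1)}{1-\mathsf h(2\gamma)}\,\log_2L.
$$

Assign distinct words to the bands $[2^l,2^{l+1})$ that meet $[1,\rho]$. Let the $t$-th rule offer the bands whose $t$-th bit is one, and choose $t$ uniformly. If $a\le b$ share a band, then $\mathbb E\,\pi_B(a,b)\ge\frac12\cdot\frac12>\gamma$. Otherwise, their words have equal weight and differ in at least $2\gamma m$ positions. In exactly half of the differing positions, $a$ is withheld and $b$ is offered, so $\mathbb E\,\pi_B(a,b)\ge\gamma$. By Theorem 1, these $m$ rules guarantee $\gamma$. $\square$
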